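\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diam}{diam}

\title{Almost-sure convergence of multipliers without convergence of iterates in stochastic sequential quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

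\begin{document}
\maketitle

\begin{abstract}
Convergence of the Lagrange multipliers in stochastic sequential quadratic optimization (SQP) is usually deduced from convergence of the primal iterates, which can fail even for infinitely differentiable problems. This paper shows that the multipliers converge on their own. Consider minimizing $f(x)$ over $x\in\R^n$ subject to $m$ regular equality constraints $c(x)=b$. If $f$ and $c$ are smooth enough, then for almost every $b$ the running average of the computed multipliers converges almost surely in bounded runs. Only Robbins--Monro step sizes and bounded noise variance are needed; there is no growth, second-order, or {\L}ojasiewicz condition. For $n-m\ge6$ the exact smoothness threshold is determined. The result holds in the class $C^{n-m-2,1}$, one derivative below the Morse--Sard threshold of the feasible manifold, and fails in $C^{n-m-2,\theta}$ for every $\theta<1$. The proof rests on a Sard theorem for Lagrange multipliers, obtained from the planar Kakeya inequality. For infinitely differentiable problems, the multiplier error is also bounded almost linearly by the remaining stationarity residuals and step lengths.
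\end{abstract}

\section{Introduction}

This paper concerns the Lagrange multipliers generated by stochastic sequential quadratic optimization (SQP) for the problem of minimizing an expectation $f(x)$ subject to deterministic constraints $c(x)=b$, where $x\in\R^n$ and $b\in\R^m$. Multipliers certify stationarity and put a price on each constraint. Those computed in a single iteration carry the full noise of the gradient estimate, so one would like to average them. The question is whether the average settles down.

The closest earlier work is that of Curtis, Jiang, and Wang \cite{CJW23}, who analyze a simplified form of the method in \cite{BCRZ21}. They prove that the primal iterates converge if they eventually stay near a strict local minimizer at which a Polyak--{\L}ojasiewicz-type inequality holds. They then bound the multiplier error by the primal error plus noise, and conclude under further conditions that the averaged multipliers converge. For related methods, stationarity residuals are known to vanish almost surely from remote starting points, and there are asymptotic normality results near regular solutions \cite{GNMN25,Na25,NM22}. A vanishing residual, however, leaves the iterates free to wander along a continuum of stationary points. A {\L}ojasiewicz inequality can be used to exclude this \cite{AMA05,Tad15}, but smoothness alone cannot. To our knowledge, no earlier result gives convergence of the multipliers for general smooth nonconvex problems on which the iterates may wander.

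Our first contribution is such a result (Theorem~\ref{thm.main}). For sufficiently smooth $f$ and $c$ there is a null set of right-hand sides $b$, independent of the algorithmic choices, outside of which the averaged multipliers converge almost surely in bounded runs. Their limit is a multiplier for \emph{every} accumulation point of the iterates. The reason is geometric. A stationary point with objective value $v$ and multiplier $y$ makes $v+y^Tb$ a critical value of $f+y^Tc$. Suppose that $m=1$ and that, for many $b$, the multiplier sweeps out an interval while $v$ stays fixed. Then these critical values, plotted against $y$, contain line segments in many directions. Such a Kakeya set must be large \cite{Cor77,Dav71}, whereas sets of critical values are small \cite{Sar42,Yom83}.

Our second contribution is to find how much smoothness is needed. For $n-m\ge6$, it suffices that $f$ and $c$ have locally Lipschitz derivatives of order $n-m-2$. In every larger H\"older class, there is a problem on which the multipliers diverge for almost all $b$ in an open set (Theorem~\ref{thm.sharp}). For $n-m\le5$ we prove convergence under a slightly stronger condition that we do not claim to be optimal. We also show that, even for $C^\infty$ problems, the exceptional null set can be nonempty and the primal iterates can diverge for every $b$.

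Our third contribution is an error bound (Theorem~\ref{thm.error}). It replaces the distance to a primal limit in the bound of \cite{CJW23} by a power of the stationarity residuals and step lengths in the remainder of the run. For $C^\infty$ problems any power below one is allowed. Classical residual bounds of this kind assume second-order sufficiency; see, e.g., \cite{HG99}.

These results differ from known genericity theorems. Perturbing the objective as well as $b$ makes solutions nondegenerate \cite{DIL16,SR79}. Here the objective is left alone, so stationary points can remain degenerate and nonisolated. Perturbing only $b$ is known to yield constraint qualifications \cite{BHP18}, which make the multiplier unique at each point but do not compare different points. Envelope theorems \cite{MS02} do make such a comparison among global minimizers, but the accumulation points of a run need not be minimizers.

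\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|S|$ for the outer Lebesgue measure of a set $S$, and $A^\dagger:=(A^TA)^{-1}A^T$ when $A$ has full column rank. Cubes are closed and parallel to the axes. The letter $C$ denotes a positive constant that may change from line to line.

Let $r=l+\theta$, where $l\ge0$ is an integer and $\theta\in(0,1]$. A function is of class $\Ccal^r$ if it is $l$ times differentiable and its partial derivatives of order $l$ are locally $\theta$-H\"older continuous. The largest of their H\"older constants on a given cube is written $[g]_r$. Thus, for integer $r$, one has $\Ccal^r=C^{r-1,1}\supset C^r$. The inverse function theorem holds in $\Ccal^r$ for all $r>1$. A critical value of $g$ is its value at a zero of $\nabla g$.

\subsection{Mathematical Background}\label{sec.background}

Yomdin \cite{Yom83,YC04} proved that the values of a polynomial, at the points of a ball of radius $\epsilon$ where its gradient has norm at most $\eta$, can be covered by a bounded number of intervals of length $\eta\epsilon$. The bound depends only on the degree and the dimension. Applied to a Taylor polynomial, this gives the following.

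\begin{lemma}[see \cite{Yom83,YC04}]\label{lem.yomdin}
Let $r>1$ and $M>0$, and let $[g]_r\le M$ on a cube $Q\subset\R^p$ of side $\epsilon$. Then $\{g(w):w\in Q,\ \|\nabla g(w)\|\le M\epsilon^{r-1}\}$ can be covered by $C(p,r)$ intervals of length $M\epsilon^r$.
\end{lemma}

The second tool is C\'ordoba's Kakeya estimate. We recall his argument in the form that we use.

\begin{lemma}[see \cite{Cor77}]\label{lem.kakeya}
Let $I$ and $J$ be compact intervals, $S\subset I\times\R$ a Borel set, $\gamma>0$, and $\delta\in(0,\frac12)$. Let $B\subset J$, and suppose that for each $b\in B$ there are $v\in\R$ and a Borel set $T\subset I$ with $|T|\ge\gamma$ such that
\[
\{(t,s):t\in T,\ |s-(v-tb)|\le\delta\}\subset S.
\]
Then $|B|\le C(I,J)\,\gamma^{-2}|S|\log(1/\delta)$.
\end{lemma}

\begin{proof}
Take a maximal $\delta$-separated set $\{b_1,\dots,b_N\}\subset B$, with corresponding values $v_i$, and let $R_i:=\{(t,s):t\in I,\ |s-v_i+tb_i|\le\delta\}$. One has $|R_i\cap S|\ge2\gamma\delta$ and $|R_i\cap R_j|\le C\delta^2/(\delta+|b_i-b_j|)$. By the Cauchy--Schwarz inequality,
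\[
(2\gamma\delta N)^2\le|S|\sum_{i,j}|R_i\cap R_j|\le C|S|N\delta\log(1/\delta).
\]
The conclusion follows since $|B|\le2N\delta$.
\end{proof}

We also use three facts from semialgebraic geometry \cite{vdD98}. The sets in a semialgebraic family have a uniformly bounded number of connected components. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on $G\subset\R^2$ is $C^2$ on an open set that has full measure in $G$. Finally, we use Hardy's Tauberian theorem \cite{Har49}: a real sequence $\{t_k\}$ with $t_{k+1}-t_k=O(1/k)$ converges if its running averages do.

\subsection{Outline}

Section~\ref{sec.algorithm} states the problem, the algorithm, and the assumptions. Section~\ref{sec.primal} collects what can be said about the primal iterates. Section~\ref{sec.multipliers} proves the results on multipliers, Section~\ref{sec.sharp} shows that the convergence result is sharp, and Section~\ref{sec.conclusion} concludes.

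\section{Problem and Algorithm Descriptions}\label{sec.algorithm}

Let $1\le m<n$ and $d:=n-m$. For $b\in\R^m$, consider
\begin{equation}\label{prob}
\min_{x}\ f(x)\quad\text{subject to}\quad c(x)=b,
\end{equation}
where $\nabla f$ is available only through unbiased estimates.

\begin{assumption}\label{ass.prob}
The set $\Xcal\subset\R^n$ is open, the functions $f:\Xcal\to\R$ and $c:\Xcal\to\R^m$ are of class $\Ccal^r$ with $r\ge2$, and $\nabla c(x)\in\R^{n\times m}$ has full column rank for all $x\in\Xcal$.
\end{assumption}

Define the least-squares multiplier, the projected gradient, and the stationarity residual by
\begin{gather*}
\lambda(x):=-\nabla c(x)^\dagger\nabla f(x),\qquad R(x):=\nabla f(x)+\nabla c(x)\lambda(x),\\
\res_b(x):=\|R(x)\|+\|c(x)-b\|.
\end{gather*}
All three are Lipschitz continuous on compact subsets of $\Xcal$. A pair $(x,y)$ is stationary for \eqref{prob}, meaning that $\nabla f(x)+\nabla c(x)y=0$ and $c(x)=b$, exactly when $\res_b(x)=0$ and $y=\lambda(x)$.

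Given an iterate $X_k$, a gradient estimate $G_k$, and a symmetric matrix $H_k$, Algorithm~\ref{alg} obtains a direction and a multiplier from
\begin{equation}\label{eq.system}
\begin{bmatrix}H_k&\nabla c(X_k)\\ \nabla c(X_k)^T&0\end{bmatrix}
\begin{bmatrix}D_k\\Y_k\end{bmatrix}
=-\begin{bmatrix}G_k\\c(X_k)-b\end{bmatrix}.
\end{equation}
As in \cite{CJW23}, $(D_k^\true,Y_k^\true)$ denotes the solution with $\nabla f(X_k)$ in place of $G_k$.

\begin{algorithm}[ht]
\caption{Stochastic SQP with multiplier averaging}\label{alg}
\begin{algorithmic}[1]
\Require $X_1\in\Xcal$; a deterministic sequence $\{\beta_k\}\subset(0,1]$ with $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$.
\For{$k=1,2,\dots$}
\State Choose $H_k$, draw $G_k$, and solve \eqref{eq.system}.
\State Choose $\alpha_k>0$ and set $X_{k+1}\gets X_k+\alpha_kD_k$.
\State Set $Y_k^\avg\gets\frac1k\sum_{i=1}^kY_i$.
\EndFor
\end{algorithmic}
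\end{algorithm}

\begin{assumption}\label{ass.alg}
There are a filtration $\{\Fcal_k\}$ and positive constants $\sigma$, $\kappa_H$, and $\zeta$ such that the following hold for all $k$. The iterate $X_k$ lies in $\Xcal$, the pair $(X_k,H_k)$ is $\Fcal_k$-measurable, and $(G_k,\alpha_k)$ is $\Fcal_{k+1}$-measurable. The error $\Delta_k:=G_k-\nabla f(X_k)$ satisfies $\E[\Delta_k|\Fcal_k]=0$ and $\E[\|\Delta_k\|^2|\Fcal_k]\le\sigma^2$. Finally, $\|H_k\|\le\kappa_H$, and $u^TH_ku\ge\zeta\|u\|^2$ whenever $\nabla c(X_k)^Tu=0$.
\end{assumption}

Our guarantees hold on the event
\[
\Ecal:=\big\{\{X_k\}\text{ lies in a compact subset of }\Xcal,\text{ and }\alpha_k=\kappa\beta_k+O(\beta_k^2)\text{ for some }\kappa>0\big\}.
\]
The compact set, $\kappa$, and the implied constant may depend on the run. The step-size condition always holds for the method in \cite{CJW23}, where $\alpha_k/\beta_k$ is constant. It holds for the adaptive method in \cite{BCRZ21} whenever the merit and ratio parameters of that method are eventually constant. These parameters are not required to be small.

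Let the columns of $Z_k$ be an orthonormal basis of the null space of $\nabla c(X_k)^T$. The matrix $P_k:=Z_k(Z_k^TH_kZ_k)^{-1}Z_k^T$ does not depend on the basis, and $\|P_k\|\le\zeta^{-1}$. With $c_k:=c(X_k)-b$, solving \eqref{eq.system} gives
\begin{equation}\label{eq.solution}
D_k=-P_kG_k-(I-P_kH_k)(\nabla c(X_k)^\dagger)^Tc_k,\qquad
Y_k=-\nabla c(X_k)^\dagger(G_k+H_kD_k).
\end{equation}
Hence $D_k=D_k^\true-P_k\Delta_k$ and $Y_k=Y_k^\true-M_k\Delta_k$, where $M_k:=\nabla c(X_k)^\dagger(I-H_kP_k)$.

\section{Behavior of primal iterates}\label{sec.primal}

The following lemma is all that we need from the dynamics. Results of this type are standard (compare \cite{BT00,Na25,NM22}); we give a proof under the present assumptions.

\begin{lemma}\label{lem.primal}
Suppose that Assumptions~\ref{ass.prob} and \ref{ass.alg} hold. Then, almost surely on $\Ecal$,
\begin{enumerate}
\item[(a)] $\{f(X_k)\}$ converges, $\res_b(X_k)\to0$, and $X_{k+1}-X_k\to0$;
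\item[(b)] $\|Y_k^\true-\lambda(X_k)\|=O(\res_b(X_k))$ and $\frac1k\sum_{i=1}^k(Y_i-Y_i^\true)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_k:=\beta_k^2(1+\|\Delta_k\|^2)$, whose sum has finite expectation. If the matrices $\Phi_k$ are $\Fcal_k$-measurable, then $\sum_k\Phi_k\Delta_k$ converges almost surely on $\{\sum_k\|\Phi_k\|^2<\infty\}$. Indeed, stopping just before $\sum_k\|\Phi_k\|^2$ exceeds a given level produces an $L^2$-bounded martingale. Therefore, almost surely on $\Ecal$, the series
\begin{equation}\label{eq.series}
\sum_ke_k,\qquad\sum_k\beta_kP_k\Delta_k,\qquad\sum_k\beta_k\nabla f(X_k)^TP_k\Delta_k,\qquad\sum_k\tfrac1kM_k\Delta_k
\end{equation}
all converge. Fix such a run, and allow constants to depend on it.

(a) By \eqref{eq.solution}, $\|D_k\|\le C(1+\|\Delta_k\|)$, so
\begin{equation}\label{eq.increment}
X_{k+1}-X_k=\kappa\beta_k(D_k^\true-P_k\Delta_k)+O(e_k),\qquad\|X_{k+1}-X_k\|^2=O(e_k).
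\end{equation}
In particular, the steps vanish, and for large $k$ the segments $[X_k,X_{k+1}]$ lie in one compact subset of $\Xcal$. For such $k$, Taylor's theorem gives $\|c_{k+1}\|\le(1-\kappa\beta_k)\|c_k\|+Ce_k$, whence $\sum_k\beta_k\|c_k\|<\infty$. Since $\nabla f(X_k)^TP_k\nabla f(X_k)\ge\kappa_H^{-1}\|R(X_k)\|^2$, it also gives
\[
f(X_{k+1})\le f(X_k)-\kappa\kappa_H^{-1}\beta_k\|R(X_k)\|^2+\big(C\beta_k\|c_k\|+Ce_k-\kappa\beta_k\nabla f(X_k)^TP_k\Delta_k\big).
\]
The terms in parentheses form a convergent series, and $\{f(X_k)\}$ is bounded. Thus $\{f(X_k)\}$ converges and $\sum_k\beta_k\res_b(X_k)^2<\infty$.

Fix $h>0$, and let $l(k)$ be the least $l$ with $\sum_{i=k}^l\beta_i\ge h$. Then $\min_{k\le i\le l(k)}\res_b(X_i)\to0$. By \eqref{eq.series} and \eqref{eq.increment}, $\max_{k\le i\le l(k)}\|X_i-X_k\|\le Ch+o(1)$. Hence $\limsup_k\res_b(X_k)\le Ch$, and $h$ was arbitrary.

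(b) Since $P_k\nabla f(X_k)=P_kR(X_k)$, one has $\|D_k^\true\|\le C\res_b(X_k)$. The first claim follows from $Y_k^\true-\lambda(X_k)=-\nabla c(X_k)^\dagger H_kD_k^\true$. The second follows from Kronecker's lemma and the last series in \eqref{eq.series}.
\end{proof}

\section{Convergence of Lagrange multipliers}\label{sec.multipliers}

The smoothness that we require is
\begin{equation}\label{eq.smooth}
r\ge d-1\qquad\text{and}\qquad r>\max\{2,\tfrac23(d+1)\}.
\end{equation}
For $d\ge6$ this is just $r\ge d-1$.

It is convenient to use the constraint values as coordinates. Near any point of $\Xcal$, one can select a vector $u$ of $d$ components of $x$ so that $x\mapsto(u,c(x))$ is a $\Ccal^r$ diffeomorphism. Denote its inverse by $x(u,b)$, and set $\phi(u,b):=f(x(u,b))$. Differentiating $c(x(u,b))=b$ and using $\nabla f=R-\nabla c\,\lambda$, one finds
\begin{equation}\label{eq.chart}
\nabla_u\phi=(\partial_ux)^TR,\qquad\nabla_b\phi=-\lambda+(\partial_bx)^TR.
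\end{equation}
At a stationary point, therefore, $\nabla_u\phi=0$ and the multiplier is $-\nabla_b\phi$.

We need two lemmas. The first supplies enough decay to absorb the logarithm in Lemma~\ref{lem.kakeya}; its exponent has not been optimized. Its borderline case is a quantitative form of the density arguments used for endpoint Sard theorems \cite{Bat93,Mor01}.

\begin{lemma}\label{lem.log}
Let $r>p\ge1$ or $r=p\ge3$, and let $[g]_r\le M$ on a cube $Q\subset\R^p$. There are $C$ and $\delta_0>0$, depending only on $(p,r,M,Q)$, such that for all $\delta\in(0,\delta_0)$ the $\delta$-neighborhood of the set of critical values of $g$ on $Q$ has measure at most $C(\log(1/\delta))^{-3/2}$.
\end{lemma}

\begin{proof}
By scaling, take $Q=[0,1]^p$ and $M=1$. Let $N(g,\delta)$ be the least number of intervals of length $\delta$ that cover the critical values, and let $a(\delta):=\sup_g\delta N(g,\delta)$, the supremum being over all such $g$. The measure in question is at most $3a(\delta)$, and $a(\delta')\le2a(\delta)$ for $\delta'\le\delta$. Applying Lemma~\ref{lem.yomdin} to $K^p$ equal subcubes gives $a(K^{-r})\le CK^{p-r}$. This settles the case $r>p$ and shows that $a(1)<\infty$.

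Now let $r=p\ge3$. Divide $Q$ into $K^p$ equal \emph{blocks}, and each block into $L^p$ equal \emph{cells}, where $L=L(p)$ is chosen next. Call a block \emph{full} if each of its cells contains a critical point. On a block, each partial derivative of $g$ is within $CK^{1-p}$ of a polynomial $q$ of degree at most $p-2$. By equivalence of norms, $\sup\|\nabla q\|\le CK\sup|q|$ on the block. If the block is full, it follows that $\sup|q|\le CK^{1-p}+CL^{-1}\sup|q|$. Fix $L$ so that $CL^{-1}\le\frac12$. Then $g$ oscillates by at most $CK^{-p}$ on every full block.

Let $\delta\le1$ and $\delta':=\delta(KL)^{-p}$. By scaling, each cell contributes at most $a(\delta)(KL)^{-p}$ to $\delta'N(g,\delta')$. Suppose first that at least $K^{p-1}/(2p)$ blocks are not full. Then at least that many cells contribute nothing, so
\[
\delta'N(g,\delta')\le(1-c_0/K)\,a(\delta),\qquad c_0:=(2pL^p)^{-1}.
\]

Suppose instead that fewer blocks are not full. In each coordinate direction, less than a fraction $1/(2p)$ of the $K^{p-1}$ rows of blocks then contain a block that is not full. Join two independent, uniformly chosen blocks by changing one coordinate at a time. This path uses one uniformly distributed row in each direction, so with probability at least $\frac12$ it meets only full blocks. Hence some block is joined to at least half of all blocks by paths of at most $pK$ full blocks. On these blocks the values of $g$ lie in one interval of length $CK^{1-p}$. Consequently,
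\[
\delta'N(g,\delta')\le\tfrac12a(\delta)+C_1K^{1-p}\qquad\text{for some }C_1=C_1(p).
\]

Since $c_0\le\frac14$, induction on $j$ using these two alternatives yields
\[
a\big((KL)^{-pj}\big)\le\max\{(1-c_0/K)^ja(1),\ 4C_1K^{1-p}\}.
\]
Given a small $\delta$, put $\ell:=\log(1/\delta)$, $K:=\lceil\ell^{3/4}\rceil$, and $j:=\lfloor\ell/(p\log(KL))\rfloor$. Then $\delta\le(KL)^{-pj}$. The first term in the maximum decays faster than any power of $\ell$, and the second is at most $4C_1\ell^{-3/2}$.
\end{proof}

The second lemma is the core of the analysis. It treats a scalar parameter $b$.

\begin{lemma}\label{lem.core}
Let $\phi$ be of class $\Ccal^r$ on an open subset of $\R^d\times\R$, where \eqref{eq.smooth} holds. For $A\subset\Sigma:=\{\nabla_u\phi=0\}$, define
\[
T_A(b,v):=\{\partial_b\phi(u,b):(u,b)\in A,\ \phi(u,b)=v\}.
\]
Then, for almost every $b$, one has $|T_\Sigma(b,v)|=0$ for all $v\in\R$.
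\end{lemma}

\begin{proof}
Call $A$ \emph{negligible} if the conclusion holds with $A$ in place of $\Sigma$. Equivalently, the set
\[
B_\gamma:=\{b:|T_A(b,v)|\ge\gamma\text{ for some }v\}
\]
is null for every $\gamma>0$. Countable unions of negligible sets are negligible. Split $\Sigma$ into $\Sigma_1$, where $\nabla_u\partial_b\phi\ne0$, and $\Sigma_2$, where $\nabla_u\partial_b\phi=0$. It suffices to show that each point of $\Sigma_i$ has a negligible neighborhood relative to $\Sigma_i$. In doing so we may add a multiple of $b^2$ to $\phi$, since for each $b$ this only translates $v$ and $T_A(b,v)$.

\emph{Case 1: a point of $\Sigma_1$.} Say that $\partial_{u_1}\partial_b\phi\ne0$ there, and write $u=(u_1,w)$. The Hessian with respect to $(u_1,b)$ cannot be singular for both $\phi$ and $\phi+b^2$, so assume that it is nonsingular for $\phi$. The equations $\partial_{u_1}\phi=0$ and $\partial_b\phi=t$ then determine $(u_1,b)$ locally as a $\Ccal^{r-1}$ function of $(t,w)$. Let $I\times Q_0$ be a small neighborhood of the given $(t,w)$, with $I$ a compact interval and $Q_0\subset\R^{d-1}$ a cube. Let $A$ be the compact set of points of $\Sigma$ that it parametrizes. Define
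\[
g(t,w):=\phi\big(u_1(t,w),w,b(t,w)\big)-t\,b(t,w).
\]
Then $\partial_tg=-b$ and $\nabla_wg=\nabla_w\phi$. Both are of class $\Ccal^{r-1}$, so $g$ is of class $\Ccal^r$.

If $t\in T_A(b,v)$, then $v-tb$ is a critical value of $g(t,\cdot)$ on $Q_0$. Let $S$ be the compact set of $(t,s)\in I\times\R$ for which $s$ is within $\delta$ of such a critical value. Lemma~\ref{lem.log} and Fubini's theorem give $|S|\le C(\log(1/\delta))^{-3/2}$; if $d=1$, then $Q_0$ is a point and this bound is immediate. By Lemma~\ref{lem.kakeya}, $|B_\gamma|\le C\gamma^{-2}(\log(1/\delta))^{-1/2}$. Letting $\delta\to0$ shows that $A$ is negligible.

\emph{Case 2: a point of $\Sigma_2$.} Assume that $\partial_b^2\phi\ne0$ there. The equation $\partial_b\phi=t$ determines a $\Ccal^{r-1}$ function $b(t,u)$ near a small set $I\times Q_0$, where now $Q_0\subset\R^d$. We may suppose that its values lie in a compact interval $J$ with $Q_0\times J$ inside the domain of $\phi$. Let $A$ be the compact set of points of $\Sigma_2$ parametrized by $I\times Q_0$. As before, $g(t,u):=\phi(u,b(t,u))-t\,b(t,u)$ is of class $\Ccal^r$. If $(u,b)\in A$, $v=\phi(u,b)$, and $t=\partial_b\phi(u,b)$, then at $(t,u)$ one has
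\[
g=v-tb,\qquad\partial_tg=-b,\qquad\nabla_ug=0,\qquad\partial_t\nabla_ug=\nabla_u\partial_b\phi/\partial_b^2\phi=0.
\]
Divide $Q_0$ into $O(\epsilon^{-d})$ cubes $Q$ of small side $\epsilon$, and put $\delta:=\epsilon^r$. For $t'\in I$ with $|t'-t|\le\sqrt\delta$, Taylor's theorem and $r>2$ give
\begin{equation}\label{eq.tangent}
|g(t',u)-(v-t'b)|\le C\delta,\qquad\|\nabla_ug(t',u)\|\le C|t'-t|^{\min\{2,r-1\}}\le C\epsilon^{r-1}.
\end{equation}
For a large constant $M$, independent of $\epsilon$, define the compact sets
\[
S_Q:=\{(t',s)\in I\times\R:\ \|\nabla_ug(t',u)\|\le M\epsilon^{r-1}\text{ and }|s-g(t',u)|\le M\delta\text{ for some }u\in Q\}.
\]
Lemma~\ref{lem.yomdin}, applied for each $t'$, gives $|S_Q|\le C\delta$. We show that the lines of interest pass through many of these sets at once.

Suppose that $T:=T_A(b,v)$ has $|T|\ge\gamma$. Write $T=\bigcup_QT_Q$ according to the cube that contains $u$. Since $A\subset\Sigma_2$, the set $T_Q$ consists of critical values on $Q$ of the $\Ccal^{r-1}$ function $\partial_b\phi(\cdot,b)$. Lemma~\ref{lem.yomdin} therefore gives $|T_Q|\le C\epsilon^{r-1}$, uniformly in $(b,v)$.

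Partition $I$ into intervals $I'$ with lengths in $[\sqrt\delta/2,\sqrt\delta]$. Call $I'$ \emph{heavy} if $|T\cap I'|\ge\gamma|I'|/(2|I|)$. The heavy intervals have total length at least $\gamma/2$. Each of them meets $T_Q$ for at least
\[
\mu:=C^{-1}\gamma\sqrt\delta\,\epsilon^{1-r}=C^{-1}\gamma\,\epsilon^{1-r/2}
\]
cubes $Q$. By \eqref{eq.tangent}, for each such $Q$ the entire strip $\{(t',s):t'\in I',\ |s-(v-t'b)|\le\delta\}$ lies in $S_Q$.

Let $S$ be the set of points that belong to at least $\mu$ of the sets $S_Q$. It does not depend on $(b,v)$, it contains the strips over all heavy intervals, and
\[
|S|\le\mu^{-1}\sum_Q|S_Q|\le C\gamma^{-1}\epsilon^{3r/2-d-1}.
\]
Lemma~\ref{lem.kakeya} now gives $|B_\gamma|\le C\gamma^{-3}\epsilon^{3r/2-d-1}\log(1/\epsilon)$. By \eqref{eq.smooth}, this tends to zero with $\epsilon$.
\end{proof}

We obtain a Sard theorem for multipliers. Note that its exceptional set does not depend on the objective value $v$. This is essential, because an algorithm selects $v$ after $b$ is given.

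\begin{theorem}\label{thm.sard}
Suppose that Assumption~\ref{ass.prob} and \eqref{eq.smooth} hold. There is a null set $\Ncal\subset\R^m$ such that, for all $b\notin\Ncal$, all $v\in\R$, and all $i\in\{1,\dots,m\}$, the set
\[
\Lambda_i(b,v):=\{\lambda_i(x):x\in\Xcal,\ \res_b(x)=0,\ f(x)=v\}\subset\R
\]
has measure zero.
\end{theorem}

\begin{proof}
Fix $i$, and cover $\Xcal$ by countably many compact sets, each inside one coordinate chart. By \eqref{eq.chart}, it suffices to prove the conclusion for the sets
\[
T(b,v):=\{\partial_{b_i}\phi(u,b):(u,b)\in A,\ \phi(u,b)=v\},
\]
where $A\subset\{\nabla_u\phi=0\}$ is compact. These are the slices of a compact set, so $(b,v)\mapsto|T(b,v)|$ is upper semicontinuous with compact support. Hence, for $\gamma>0$, the set of $b\in\R^m$ such that $|T(b,v)|\ge\gamma$ for some $v$ is compact. By Lemma~\ref{lem.core}, it meets every line parallel to the $i$th axis in a null set. It is therefore null by Fubini's theorem. Taking $\gamma=1,\frac12,\frac13,\dots$ completes the proof.
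\end{proof}

Our main result follows.

\begin{theorem}\label{thm.main}
Suppose that Assumption~\ref{ass.prob} and \eqref{eq.smooth} hold, and let $\Ncal$ be the null set of Theorem~\ref{thm.sard}, which depends only on $f$ and $c$. Let $b\notin\Ncal$, and let Algorithm~\ref{alg} satisfy Assumption~\ref{ass.alg}. Then there is a random vector $Y_\infty$ such that, almost surely on $\Ecal$,
\[
Y_k^\true\to Y_\infty,\qquad Y_k^\avg\to Y_\infty,\qquad\text{and}\qquad
\begin{bmatrix}\nabla f(X_k)+\nabla c(X_k)Y_k^\avg\\c(X_k)-b\end{bmatrix}\to0.
\]
In particular, $(x,Y_\infty)$ is stationary for \eqref{prob} for every accumulation point $x$ of $\{X_k\}$.
\end{theorem}

\begin{proof}
Fix a run in $\Ecal$ for which the conclusions of Lemma~\ref{lem.primal} hold, and let $v:=\lim_kf(X_k)$. The bounded sequence $\{\lambda_i(X_k)\}$ has vanishing increments, so its accumulation points fill the interval between its lower and upper limits. By compactness, each of them equals $\lambda_i(x)$ for some accumulation point $x$ of $\{X_k\}$. Such an $x$ has $\res_b(x)=0$ and $f(x)=v$. The interval thus lies in $\Lambda_i(b,v)$, and by Theorem~\ref{thm.sard} it is a single point.

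Hence $\lambda(X_k)$ has a limit $Y_\infty$. By Lemma~\ref{lem.primal}(b), $Y_k^\true$ and $Y_k^\avg$ have the same limit. The remaining claims follow from $\res_b(X_k)\to0$ and $Y_k^\avg-\lambda(X_k)\to0$.
\end{proof}

The first paragraph of this proof is not specific to SQP. For $b\notin\Ncal$, the least-squares multipliers converge along any sequence in a compact subset of $\Xcal$ that has the properties in Lemma~\ref{lem.primal}(a).

We end this section with the error bound. Its proof uses the classical fact that a generating function defines a Lagrangian set. In complex analytic geometry, a related generic inequality between partial derivatives is Teissier's idealistic Bertini theorem \cite{Tei77}.

\begin{theorem}\label{thm.error}
Suppose that Assumption~\ref{ass.prob} holds with $r>d+1$, and let $0<\theta<\theta_0:=1-d/(r-1)$. For almost every $b$ and every compact $K\subset\Xcal$, there is $C$ such that
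\begin{equation}\label{eq.diam}
\diam\lambda(S)\le C\sup_{x\in S}\res_b(x)^\theta\qquad\text{for all nonempty connected }S\subset K.
\end{equation}
If Assumption~\ref{ass.alg} also holds, then for almost every $b$, almost surely on $\Ecal$,
\begin{equation}\label{eq.error}
\|Y_k^\true-Y_\infty\|=O(\eta_k^\theta),\qquad\text{where }\eta_k:=\sup_{j\ge k}\big(\res_b(X_j)+\|X_{j+1}-X_j\|\big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $K$ and $i$, and define the compact set
\[
W_\eta:=\{(b,-\lambda_i(x)):x\in K,\ \res_b(x)\le\eta\}\subset\R^m\times\R.
\]
We claim that $|W_\eta|\le C\eta^{\theta_0}$ for small $\eta$. Cover $K$ by the interiors of finitely many coordinate cubes. By \eqref{eq.chart} and Lipschitz continuity of $\nabla\phi$, for small $\eta$ each $(b,t)\in W_\eta$ satisfies
\begin{equation}\label{eq.near}
\|\nabla_u\phi(u,b)\|\le C\eta\quad\text{and}\quad|t-\partial_{b_i}\phi(u,b)|\le C\eta
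\end{equation}
for some $u$ with $(u,b)$ in one of these cubes. Fix that cube. By Fubini's theorem, we may also fix the other components of $b$ and write $b$ for $b_i$; all constants below are uniform in those components.

Divide the resulting cube in $\R^{d+1}$ into $O(\epsilon^{-d-1})$ cubes $Q$ whose side $\epsilon$ is comparable to $\eta^{1/(r-1)}$. On each $Q$, a Taylor polynomial $P$ of $\phi$ satisfies $\|\nabla\phi-\nabla P\|\le C\eta$. The pairs $(b,t)$ that satisfy \eqref{eq.near} on $Q$ therefore lie within $C\eta$, in the $t$-direction, of the semialgebraic set
\[
G:=\{(b,\partial_bP(u,b)):(u,b)\in Q,\ \|\nabla_uP(u,b)\|\le C\eta\}.
\]
For $(b,t)\in G$, select a corresponding $u(b,t)$ semialgebraically, treating $Q$, $C\eta$, and the coefficients of $P$ as parameters. Put $q_j(b,t):=\partial_{u_j}P(u(b,t),b)$. On an open set of full measure in $G$, the selection is $C^2$ and
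\[
\dd\big(P(u(b,t),b)\big)=t\,\dd b+\sum_{j=1}^dq_j\,\dd u_j,\qquad\text{so}\qquad\dd b\wedge\dd t=\sum_{j=1}^d\dd q_j\wedge\dd u_j.
\]
That is, the Jacobian determinants of the $d$ planar maps $(q_j,u_j)$ sum to one. Each map takes values in a rectangle of area $O(\eta\epsilon)$. Where its determinant is nonzero it has uniformly bounded multiplicity, since such points are isolated in their fibers. The area formula gives $|G|\le C\eta\epsilon$.

For fixed $b$, the slice of $G$ has a bounded number of components, and it is empty for $b$ outside an interval of length $\epsilon$. Thickening $G$ by $C\eta$ in $t$ thus adds area at most $C\eta\epsilon$. Summing over $Q$ gives $C\eta\epsilon^{-d}\le C\eta^{\theta_0}$, which proves the claim.

Let $W_\eta(b)$ be the slice of $W_\eta$ at $b$. The claim shows that $\sum_{l\ge1}2^{l\theta}|W_{2^{-l}}(b)|$ is integrable in $b$. Hence, for almost every $b$, one has $|W_\eta(b)|\le C_b\eta^\theta$ for all $\eta>0$. If $S\subset K$ is connected and $\res_b\le\eta$ on $S$, then $-\lambda_i(S)$ is an interval inside $W_\eta(b)$. Applying this to each $i$ and to a countable exhaustion of $\Xcal$ by compact sets proves \eqref{eq.diam}.

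For large $k$, the polygonal path through $X_k,X_{k+1},\dots$ lies in a fixed compact subset of $\Xcal$, and $\res_b\le C\eta_k$ along it. Now \eqref{eq.error} follows from \eqref{eq.diam} and Lemma~\ref{lem.primal}(b).
\end{proof}

\section{Demonstrations of sharpness}\label{sec.sharp}

We now show that the restrictions in Theorem~\ref{thm.main} are needed, even for the simplest instance of the algorithm. Write $x=(t,u,\xi)\in\Xcal:=(-3,3)\times\R^{d-1}\times\R^m$ and let $c(x):=\xi$. Run Algorithm~\ref{alg} from $X_1=(0,0,b)$ with exact gradients, $H_k=I$, and $\alpha_k=\kappa\beta_k\le1$.

\begin{theorem}\label{thm.sharp}
In this setting, the following objectives exist. They do not depend on the step sizes, and all of the runs described belong to $\Ecal$.
\begin{enumerate}
\item[(a)] If $2<r<d-1$, there are $f\in\Ccal^r$ and $\epsilon>0$ such that $\{Y_k^\true\}$ diverges whenever $b_1\in(-\epsilon,\epsilon)$ is irrational.
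\item[(b)] If $d\ge3$, there is $f\in C^\infty$ such that $\{Y_k^\true\}$ diverges for uncountably many $b_1$.
\item[(c)] If $d\ge3$, there is $f\in C^\infty$ such that $\{X_k\}$ diverges for every $b$.
\end{enumerate}
In (a) and (b), $\{Y_k^\avg\}$ also diverges if $\beta_k=O(1/k)$.
\end{theorem}

The construction makes the algorithm perform a bisection search for $b_1$. At each stage, $t$ moves left or right according to the next binary digit, and this sends $u$ into the corresponding half of a Cantor set. It combines the scaling in Whitney's example \cite{Whi35} with the device, familiar from complexity lower bounds \cite{CDHS20}, of activating coordinates in succession.

\begin{proof}
\emph{Parameters.} Let $p:=d-1\ge2$. For (a), take $a_j:=2^{-j}$ and $\omega\in(2^{-1/r},2^{-1/p})$. For (b) and (c), take $a_j:=2^{-j^2}$ and $\omega:=\frac12$, and let $r>2$ be arbitrary. In all cases $a_{j+1}\le a_j/2$, the sequence $a_j\omega^{-rj}$ decays at least geometrically, and $\rho:=\omega^p<\frac12$. Put $\eta:=(1-2\rho)/3$. All stage indices are at least $j_0$, a large integer on which the constants below do not depend.

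Let $e_j\in\R^p$ be the coordinate vector with index $j$ modulo $p$. Given signs $s_j\in\{\pm1\}$, define
\[
h_j:=\sum_{i=j_0}^{j-1}s_ia_{i+1},\qquad z_j(u):=\omega^{-j}e_j^T\Big(u-\sum_{i=j_0}^{j-1}s_i\omega^ie_i\Big).
\]
The function $z_j$ depends only on the signs $s_i$ with $i\le j-p$, and
\begin{equation}\label{eq.z}
z_j=s_j+\rho z_{j+p}.
\end{equation}
Let $\tau_j:=2-1/j$ and $\tau_j':=(\tau_j+\tau_{j+1})/2$. Choose smooth, odd, nondecreasing functions $g_j$ that vanish exactly on $[-\tau_j,\tau_j]$, equal $1$ on $[\tau_j',\infty)$, and have $l$th derivatives of size $O(j^{2l})$. Choose a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\eta]$ and $1$ on $[2\eta,\infty)$. With $V(z):=z^2/(1+z^2)$, set
\[
\psi_j(t,u):=h_jt+a_j\big(10+V(z_{j+p-1})-g_j(t)\arctan z_j\big).
\]
This depends only on $s_{j_0},\dots,s_{j-1}$. The expression in parentheses lies in $[8.4,12.6]$, so $\psi_j\ge\psi_{j+1}$ for $|t|\le3$.

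\emph{The objective.} Define
\[
F:=\psi_{j_0}+\sum_{j\ge j_0}\ \sum_{(s_{j_0},\dots,s_j)}(\psi_{j+1}-\psi_j)\prod_{i=j_0}^j\chi(s_iz_i),\qquad f(x):=F(t,u)-t\xi_1.
\]
For fixed $j$, the terms of the inner sum have disjoint supports, as one sees at the first sign where two words differ. By the product rule, their derivatives of order $l$ are $O(a_j\omega^{-lj})$ for $|t|\le3$. By interpolation, the inner sum has $\Ccal^r$ norm $O(a_j\omega^{-rj})$. Hence $F\in\Ccal^r$, and $F\in C^\infty$ for the second choice of $\{a_j\}$.

Now fix a sign sequence that is not eventually constant, and let $b_1=h:=\lim_jh_j$. Then
\begin{equation}\label{eq.digit}
0<s_j(h-h_j)\le2a_{j+1}.
\end{equation}
In (a), every irrational number in $(-2^{-j_0},2^{-j_0})$ is such an $h$; in (b), uncountably many numbers are. The algorithm keeps $\xi=b$ and performs gradient descent on $F(t,u)-ht$. Its multiplier is $Y_k=Y_k^\true=(t_k,0,\dots,0)$.

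\emph{One stage.} Define
\begin{align*}
\Scal_j&:=\{(t,u):|t|\le\tau_j,\ |z_i|<\eta\text{ for }j\le i<j+p\},\\
\Rcal_j&:=\{(t,u):|t|\le\tau_{j+1},\ -\eta<s_jz_j\le1,\ |z_i|<\eta\text{ for }j<i<j+p\}.
\end{align*}
We claim that, from any iterate in $\Scal_j$, the run stays in $\Rcal_j$ until, after finitely many steps, it reaches a point of $\Scal_{j+1}$ with $s_jt\ge1$.

On $\Rcal_j$, downward induction in \eqref{eq.z} gives $|z_i|\le2$ and $s_iz_i\ge1-2\rho=3\eta$ for $j_0\le i<j$. Also $-s_jz_j<\eta$ and $|z_{j+1}|<\eta$. Therefore, on a neighborhood of $\Rcal_j$,
\[
F=(1-\chi)\psi_j+\chi\psi_{j+1},\qquad\text{where }\chi=\chi(s_jz_j).
\]
Moreover, $g_{j+1}$ and $g_{j+1}'$ vanish on $\Rcal_j$. Replacing $(t,z_j)$ by $(s_jt,s_jz_j)$, we may assume that $s_j=1$. A step of size $\alpha$ from a point of $\Rcal_j$ changes $t$ and $z:=z_j$ by
\begin{align*}
\Delta t&=\alpha\big(h-h_j-a_{j+1}\chi+(1-\chi)a_jg_j'(t)\arctan z\big),\\
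\Delta z&=\alpha\omega^{-2j}\Big(\chi'(z)(\psi_j-\psi_{j+1})+(1-\chi)\frac{a_jg_j(t)}{1+z^2}+\chi\frac{a_{j+1}}{\rho}V'\Big(\frac{1-z}{\rho}\Big)\Big).
\end{align*}
Thus $|\Delta t|=O(j^2a_j)$. Since $a_j\omega^{-2j}\to0$, for large $j_0$ one also has $|\Delta z|<\rho\eta$, and the step multiplies $z_{j+p-1}$ by a factor in $[0,1]$. The other coordinates of $u$ do not move. We end the stage at the first iterate with $z>1-\rho\eta$.

Until $t$ first exceeds $\tau_j$, the coordinate $z$ is fixed and $\Delta t=\alpha(h-h_j)>0$. Since $\sum_k\alpha_k=\infty$, the value $\tau_j$ is eventually exceeded. At any point of $\Rcal_j$ with $t\ge0$ and $z\le1-\rho\eta$, the argument of $V'$ lies in $[\eta,2/\rho]$, so
\begin{equation}\label{eq.drive}
\Delta z\ge C^{-1}\alpha\,\omega^{-2j}a_{j+1}\big((1-\chi)g_j(t)+\chi\big)\ge0.
\end{equation}
Together with \eqref{eq.digit}, this gives
\[
\Delta t\le C\omega^{2j}\Delta z\ \text{ if }t\ge\tau_j',\qquad\Delta t\ge-C\omega^{2j}\Delta z\ \text{ if }0\le t\le\tau_j.
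\]
The total increase of $z$ in the stage is at most $2$. By induction over the steps, once $t$ has exceeded $\tau_j$ it stays within $O(j^2a_j+\omega^{2j})=o(j^{-2})$ of $[\tau_j,\tau_j']$. For large $j_0$ it therefore stays in $[1,\tau_{j+1}]$, and the iterates stay in $\Rcal_j$ through the end of the stage.

Suppose that the stage never ended. By Lemma~\ref{lem.primal}, the iterates would accumulate at a critical point of $F-ht$. Since $z$ is nondecreasing and $|z_{j+p-1}|$ is nonincreasing, this point would lie in $\Rcal_j$, with $t\ge1$ and $z\le1-\rho\eta$. There \eqref{eq.drive} forces $\chi=g_j(t)=0$. But then $g_j'(t)=0$ and $\Delta t=\alpha(h-h_j)\ne0$, a contradiction. So the stage ends with $z\in(1-\rho\eta,1]$. By \eqref{eq.z}, $|z_{j+p}|<\eta$, which proves the claim.

\emph{Conclusions.} The initial point lies in $\Scal_{j_0}$, so the run passes through every stage. It belongs to $\Ecal$, since $|t|\le2$ and $|z_i|\le2$ for $j_0\le i<j_0+p$ throughout. Both signs occur infinitely often, so $\limsup_kt_k\ge1$ and $\liminf_kt_k\le-1$. This proves (a) and (b). If $\beta_k=O(1/k)$, then $t_{k+1}-t_k=O(1/k)$, and Hardy's theorem shows that $\{Y_k^\avg\}$ diverges too. For (c), fix one such $h$ and use the objective $F(t,u)-ht$, which generates the same sequence $\{t_k\}$ for every $b$.
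\end{proof}

\section{Conclusion}\label{sec.conclusion}

For smooth problems with regular equality constraints and almost every right-hand side, the averaged multipliers of stochastic SQP converge almost surely in bounded runs, and they certify stationarity of the whole primal limit set. Convergence of the primal iterates is not needed and cannot be expected. When $n-m\ge6$, this guarantee holds for all problems of class $\Ccal^r$ if and only if $r\ge n-m-1$. When $n-m=5$, the critical exponent is $4$ and only the endpoint is undecided. The exact threshold for $n-m\le4$ is not determined here.

\end{document}
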